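\documentclass[3p,number]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Var}{\mathbb{V}\mathrm{ar}}
\renewcommand{\O}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\crit}{\mathit{crit}}

\begin{document}

\begin{frontmatter}
\title{A short proof of the heavy-traffic limit for Markovian $k$-limited polling systems with one critically loaded queue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a server that alternates between two queues and takes at most $k_i$ customers from queue $i$ per visit. Arrivals are Poisson, and service and switch-over times are exponential. Boon and Winands used singular perturbation to find the limit of the stationary distribution when one queue becomes critically loaded and the other stays strictly stable: the first is exponential after scaling, the second behaves as a vacation queue, and the two are independent. We give a short and complete proof of their theorem. It rests on an explicit workload function whose drift is constant as long as the critical queue holds at least two customers, whatever the state of the other queue. No expansion of the stationary probabilities is needed, and the vacation model is never solved. The proof allows a general Markovian rule for the server in an empty system, and it extends to any number of queues of which exactly one becomes critical.
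\end{abstract}

\begin{keyword}
Polling model \sep $k$-limited service \sep heavy traffic \sep test functions
\end{keyword}
\end{frontmatter}

\section{Introduction}

This note concerns the heavy-traffic (HT) behavior of a polling model with two queues, $Q_1$ and $Q_2$, and $k$-limited service: a visit to $Q_i$ ends after $k_i$ services, or earlier if the queue runs out of customers. All interarrival, service and switch-over times are exponential. The load of $Q_2$ is raised to its critical value, while $Q_1$ stays strictly stable.

Service limits are a common means of sharing capacity in communication and production systems (see the survey \cite{survey}). They also destroy the branching structure \cite{resing} on which most exact results for polling systems depend. Lee \cite{lee} derived HT asymptotics from an exact solution in the case where one queue is served exhaustively and switching takes no time. For two general limits there is no such solution to start from.

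Boon and Winands nevertheless identified the HT limit, first without switch-over times \cite{bw14} and then with them \cite[Theorem~3]{bw15}. Their method postulates an expansion of the stationary probabilities in the distance $\delta$ to criticality, and sets aside the balance equations in which $Q_2$ is nearly empty. The equations of order $1$ and $\delta$ are solved with generating functions, after which those of order $\delta^2$ give a differential equation for the limiting density. The calculations are carried out in \cite{bw14}; their extension to switch-over times is only outlined in \cite{bw15}. We know of no other proof of the theorem.

We prove the theorem of \cite{bw15} by a shorter route. We write down a workload $W$, linear in the queue lengths apart from a term that depends on the position of the server. Its drift is \emph{exactly} $-\delta$ whenever $Q_2$ holds two or more customers, including the states in which a visit to $Q_1$ is cut short. This identity replaces the generating-function calculations. One Taylor expansion then yields the exponential law, and its parameter follows from the fractions of time that the server spends on each activity. Two short estimates justify the passage to the limit. Only textbook facts on Markov chains and Laplace transforms are used.

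Several ingredients have their origin elsewhere. Charging the switch-over times to the customers of $Q_2$ is the heuristic interpretation given in \cite[Section~4.1]{bw15}, and $W$ makes it exact. Independence is read off from the limiting balance equations, as in \cite{bw14} and, for modulated queues, in \cite{tv}. Exponential test functions are the basis of the methods of Braverman, Dai and Miyazawa \cite{bdm} and Hurtado-Lange and Maguluri \cite{hm}, and a Lyapunov bound for the non-critical direction is familiar from Eryilmaz and Srikant \cite{es}. Corrections that depend on a background state are standard for Markov-modulated queues \cite{falin}, and were recently developed for countably many background states in \cite{hg,cgi}. Those theorems require an autonomous background process and bounds on solutions of its Poisson equation. Here the background, which consists of $Q_1$ and the server, reacts when $Q_2$ empties, so they do not apply directly. The specific contribution of this note is the explicit choice of functions in Lemma~\ref{lem:drift}, which makes such machinery unnecessary.

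\section{Model description}\label{sec:model}

For $i=1,2$, let $\lambda_i$ be the Poisson arrival rate at $Q_i$, $\mu_i$ the service rate, and $\sigma_i$ the rate of the switch-over time $S_i$ that follows a visit to $Q_i$. All rates are positive and all these exponential times are independent. Put $\rho_i=\lambda_i/\mu_i$ and $S=S_1+S_2$.

It is convenient to let the server run cyclically through $K=k_1+k_2+2$ \emph{phases}: $k_1$ service phases at $Q_1$, the switch-over $S_1$, $k_2$ service phases at $Q_2$, and the switch-over $S_2$. Phase $h$ is completed at the corresponding rate $r_h\in\{\mu_1,\sigma_1,\mu_2,\sigma_2\}$. A service phase that finds its queue empty is \emph{skipped} in zero time. This is precisely the $k$-limited discipline. The state $(n_1,n_2,h)$ records the queue lengths, including any customer in service, and the current phase.

In \cite{bw15} the behavior of the server in an empty system is left open: it may keep switching, or it may wait for the next arrival. We allow any rule with finitely many empty states that yields an irreducible Markov chain. The rates at which the server moves between these states, and the (possibly random) choice of phase at the first arrival, are kept fixed when the load changes. In formulas, an empty state is read as $(0,0,K)$.

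The \emph{vacation model} is the chain on pairs $y=(n_1,h)$ that results when the phases of $Q_2$ are never skipped and the server never waits. It is a $k_1$-limited queue with arrival rate $\lambda_1$, service rate $\mu_1$ and multiple vacations, each vacation consisting of $S_1$, $k_2$ service times of $Q_2$, and $S_2$. This chain is irreducible. We write $G_0$ for its generator, $\pi$ for its stationary distribution (whose existence is part of Theorem~\ref{thm:factor}), and $\mathcal{L}$ for the distribution function of $n_1$ under $\pi$.

\section{Analysis}\label{sec:analysis}

In the notation of \cite{bw15}, let
\[
b=\E[B_2']=\frac1{\mu_2}+\frac{\E[S]}{k_2},\qquad
\Var[B_2']=\frac1{\mu_2^2}+\frac{\Var[S]}{k_2},\qquad
\E[B_2'^2]=\Var[B_2']+b^2 .
\]
The critical arrival rate is $\lambda_2^\crit=(1-\rho_1)/b$. Throughout this section we assume that
\begin{equation}\label{eq:ht}
\frac{\lambda_1}{k_1}<\frac{\lambda_2^\crit}{k_2},\qquad \lambda_2=\frac{1-\rho_1-\delta}{b},
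\end{equation}
and we let $\delta\downarrow0$ with the other parameters fixed. The inequality is equivalent to $\lambda_1/k_1<\lambda_2/k_2$ for all small $\delta$. The limit will involve the constant
\begin{equation}\label{eq:eta}
\eta=\frac{2b}{2\lambda_1/\mu_1^2+\lambda_2^\crit\,\E[B_2'^2]} .
\end{equation}
All $\O$-terms are uniform in $\delta$ and in the state.

Let $q(x,x')$ be the transition rates of the polling model and $Gf(x)=\sum_{x'\ne x}q(x,x')(f(x')-f(x))$ its generator. The total rate out of a state is $\O(1)$. We write $X=(N_1,N_2,H)$ for the stationary state, $p$ for its distribution, $Y=(N_1,H)$, and $\E[f]$ for $\E[f(X)]$. The balance equations are used in the form
\begin{equation}\label{eq:balance}
\E[Gf]=0\qquad\text{for every $f\ge0$ with bounded jumps.}
\end{equation}
For bounded $f$ this is immediate. In general, apply it to $\min(f,m)$ and let $m\to\infty$, using dominated convergence.

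We also need Foster's criterion with its moment bound \cite[Section~4]{mt}: if $GU\le C-g$ for a constant $C$ and functions $U,g\ge0$, and all sets $\{g\le m\}$ are finite, then the chain is positive recurrent and $\E[g]\le C$.

\subsection{Workload and balance equations}

Let $T=\sum_{h=1}^K1/r_h=k_1/\mu_1+k_2b$ be the mean length of a cycle without skips, and let $m_i(h)$ be the number of service phases of $Q_i$ among the phases $1,\dots,h-1$. For weights $\alpha_1,\alpha_2\ge0$ with $k_1\alpha_1+k_2\alpha_2=T$, consider the nonnegative function
\begin{equation}\label{eq:F}
F(n_1,n_2,h)=\sum_i\alpha_i\big(n_i+m_i(h)\big)+\sum_{j=h}^K\frac1{r_j}.
\end{equation}
We call it $W$ for the weights $(1/\mu_1,\,b)$, and $V$ for the weights $(T/k_1,\,0)$. Thus
\[
W=\frac{n_1}{\mu_1}+bn_2+\O(1),\qquad V=\frac{T}{k_1}\,n_1+\O(1),
\]
and both have bounded jumps.

\begin{lemma}\label{lem:drift}
Let $\gamma=k_2b\,(\lambda_2^\crit/k_2-\lambda_1/k_1)$, which is positive by \eqref{eq:ht}.
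\begin{itemize}
\item[(a)] If $n_2\ge2$, then $W$ jumps by $1/\mu_1$, $b$ and $-1/r_h$ at rates $\lambda_1$, $\lambda_2$ and $r_h$, respectively. Hence $GW=-\delta$.
\item[(b)] If $n_1+n_2\ge2$, then $GW\ge-\delta$.
\item[(c)] If $n_1\ge2$, then $GV\le-\gamma$.
\end{itemize}
\end{lemma}

\begin{proof}
In all three cases the system is nonempty before and after the next transition. An arrival at $Q_i$ adds $\alpha_i$ to $F$. Completing phase $h$ subtracts $1/r_h$. Indeed, for $h<K$ the sums $n_i+m_i(h)$ do not change, while for $h=K$ the first term of \eqref{eq:F} loses $T$ and the second gains $T-1/r_K$. After a completion, each skipped phase of $Q_i$ adds a further $\alpha_i-1/\mu_i$, and no phase of $Q_i$ is skipped if $n_i\ge2$ beforehand.

For $W$, a skip at $Q_1$ adds nothing and a skip at $Q_2$ adds $\E[S]/k_2>0$. Since $\rho_1+\lambda_2b-1=-\delta$, this gives (a) and (b). For $V$, a skip at $Q_2$ adds $-1/\mu_2<0$, so for $n_1\ge2$ we have $GV\le\lambda_1T/k_1-1=-\gamma$.
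\end{proof}

The next two lemmas state that $Q_1$ stays short and that $Q_2$ is rarely close to empty.

\begin{lemma}\label{lem:moment}
The polling model is positive recurrent, and $\E[N_1^2]=\O(1)$.
\end{lemma}

\begin{proof}
As $V$ has bounded jumps, $\Phi=e^{\varepsilon V}$ satisfies $G\Phi=(\varepsilon\,GV+\O(\varepsilon^2))\Phi$ for $0<\varepsilon\le1$. We have $GV\le-\gamma$ for $n_1\ge2$, and $V$ is bounded for $n_1\le1$. So there are $\varepsilon,c>0$, independent of $\delta$, with
\begin{equation}\label{eq:Phi}
G\Phi\le-2c\,\Phi+\O(1).
\end{equation}
Furthermore, $G(W^2)=2W\,GW+\O(1)=-2\delta W+\O(1+n_1)$, because $GW=-\delta$ for $n_2\ge2$ and $W=\O(1+n_1)$ for $n_2\le1$. Since $\Phi$ grows exponentially in $n_1$, it follows that
\[
G(W^2+\Phi)\le C-(2\delta W+c\,\Phi)
\]
with $C$ independent of $\delta$. Foster's criterion gives positive recurrence and $\E[\Phi]\le C/c$, which bounds $\E[N_1^2]$.
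\end{proof}

\begin{lemma}\label{lem:boundary}
$\E[(1+N_1)\one\{N_2\le1\}]\to0$ as $\delta\downarrow0$.
\end{lemma}

\begin{proof}
We use a level-crossing argument. Fix a state $x$ for which $a=W(x)$ exceeds all values of $W$ on the finite set $\{n_1+n_2\le1\}$, and let $f=(W-a)^+$. Where $W>a$ we have $Gf\ge GW\ge-\delta$, by Lemma~\ref{lem:drift}(b). Where $W\le a$ no jump decreases $f$, so $Gf\ge0$; at $x$ itself the arrivals at $Q_1$ alone give $Gf(x)\ge\rho_1$. Hence \eqref{eq:balance} yields $\rho_1p(x)\le\delta$.

From any other state, finitely many arrivals at $Q_1$ lead to a state of this kind, through transitions whose rates do not depend on $\delta$. Since the balance equation at $x'$ gives $p(x)q(x,x')=\O(p(x'))$, we conclude that $p(x)\to0$ for every state $x$. Finally,
\[
\E[(1+N_1)\one\{N_2\le1\}]\le m\,\P[N_1<m,\,N_2\le1]+\frac{\E[(1+N_1)^2]}{m}.
\]
Let $\delta\downarrow0$ and then $m\to\infty$, using Lemma~\ref{lem:moment}.
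\end{proof}

\subsection{Main results}

Fix $\theta\ge0$ and put $Z=e^{-\theta\delta W}\in(0,1]$; from now on the $\O$-terms may depend on $\theta$. We first separate the two queues, and then determine the limit of $\E[Z]$. These two steps play the role of Theorems~1 and~2 of \cite{bw15}, with Laplace transforms in place of the coefficients of an expansion.

\begin{theorem}\label{thm:factor}
Under \eqref{eq:ht}, the vacation model has a unique stationary distribution $\pi$, and for every bounded function $g$,
\[
\E[Z\,g(Y)]=\E[Z]\sum_y\pi(y)g(y)+o(1)\qquad(\delta\downarrow0).
\]
\end{theorem}

\begin{proof}
Let $\one_y$ be the indicator of $(n_1,h)=y$, and $\nu_\delta(y)=\E[Z\one_y]$. For $n_2\ge2$ the pair $(n_1,h)$ has the transition rates of the vacation model, and any jump changes $Z$ by $\O(\delta)$. Therefore
\begin{equation}\label{eq:first}
G(Z\one_y)=Z\,G_0\one_y+\O(\delta)+\O(1)\one\{n_2\le1\}.
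\end{equation}
By \eqref{eq:balance} and Lemma~\ref{lem:boundary}, $(\nu_\delta G_0)(y)\to0$ for every $y$.

The measures $\nu_\delta$ have mass at most $1$ and are tight by Lemma~\ref{lem:moment}. So every sequence $\delta\downarrow0$ has a subsequence along which $\nu_\delta$ converges in $\ell^1$ to some $\nu$, and $\nu G_0=0$ because the rates are bounded. For $\theta=0$ the limit has mass $1$. Hence $\pi$ exists, and it is unique by irreducibility. For general $\theta$, uniqueness forces $\nu$ to be $\pi$ times the total mass of $\nu$, which is the limit of $\E[Z]$ along the subsequence. This proves the claim.
\end{proof}

\begin{theorem}\label{thm:exp}
Under \eqref{eq:ht}, $\E[Z]\to\eta/(\eta+\theta b)$ as $\delta\downarrow0$.
\end{theorem}

\begin{proof}
We may assume $\theta>0$. Take $f=Z+\theta\delta W$; as usual at a reflecting boundary, the linear term serves to make the derivative vanish at $W=0$. By Taylor's formula, a jump $\Delta$ of $W$ changes $f$ by
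\[
\theta\delta(1-Z)\Delta+\tfrac12\theta^2\delta^2Z\Delta^2+\O(\delta^3).
\]
For $n_2\ge2$ we sum this over the three jumps in Lemma~\ref{lem:drift}(a). For $n_2\le1$ it is $\O(\delta^2(1+n_1))$, because $0\le1-Z\le\theta\delta W$. So in every state
\begin{equation}\label{eq:second}
\delta^{-2}Gf=-\theta(1-Z)+\tfrac12\theta^2Z\,v(h)+\O(\delta)+\O(1+n_1)\one\{n_2\le1\},
\end{equation}
where $v(h)=\lambda_1/\mu_1^2+\lambda_2^\crit b^2+1/r_h$. Taking expectations and using \eqref{eq:balance}, Lemma~\ref{lem:boundary} and Theorem~\ref{thm:factor}, we get
\begin{equation}\label{eq:limit}
1-\E[Z]=\tfrac12\theta\,\bar v\,\E[Z]+o(1),
\end{equation}
where $\bar v=\sum_h\pi_hv(h)$ and $\pi_h$ is the probability of phase $h$ under $\pi$.

In the vacation model departures balance arrivals, so $\sum_{h\le k_1}\pi_h=\rho_1$. The phases $h>k_1$ are completed once per cycle, so $r_h\pi_h$ is the same for all of them. As $\sum_{h>k_1}1/r_h=k_2b$, the common value is $(1-\rho_1)/(k_2b)=\lambda_2^\crit/k_2$. Consequently
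\begin{equation}\label{eq:absorb}
\sum_h\frac{\pi_h}{r_h}=\frac{\rho_1}{\mu_1}+\frac{\lambda_2^\crit}{k_2}\Big(\frac{k_2}{\mu_2^2}+\frac1{\sigma_1^2}+\frac1{\sigma_2^2}\Big)=\frac{\lambda_1}{\mu_1^2}+\lambda_2^\crit\,\Var[B_2'].
\end{equation}
Thus $\bar v=2\lambda_1/\mu_1^2+\lambda_2^\crit\E[B_2'^2]=2b/\eta$, and \eqref{eq:limit} gives the result.
\end{proof}

Together these statements give the main theorem of \cite{bw15}.

\begin{theorem}\label{thm:main}
In the model of Section~\ref{sec:model}, assume \eqref{eq:ht} and let $\eta$ be as in \eqref{eq:eta}. Then for every integer $n\ge0$ and every $\xi\ge0$,
\[
\lim_{\delta\downarrow0}\P[N_1\le n,\ \delta N_2\le\xi]=\mathcal{L}(n)\big(1-e^{-\eta\xi}\big).
\]
\end{theorem}

\begin{proof}
Let $s>0$ and take $\theta=s/b$. Since $W-bn_2=\O(1+n_1)$, Lemma~\ref{lem:moment} shows that $\E|Z-e^{-s\delta N_2}|=\O(\delta)$. By Theorems~\ref{thm:factor} and~\ref{thm:exp},
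\[
\E\big[e^{-s\delta N_2}\one\{N_1\le n\}\big]\to\mathcal{L}(n)\,\frac{\eta}{\eta+s}.
\]
The right-hand side is the Laplace transform of the measure $\mathcal{L}(n)\,\eta e^{-\eta\xi}\,d\xi$, which has no atoms. By the continuity theorem \cite[Section~XIII.1]{feller}, the distribution functions converge at every $\xi$.
\end{proof}

\section{Discussion}

\subsection{Interpretation}

The function $W$ is the mean work in the system when every customer of $Q_2$ is also charged a share $\E[S]/k_2$ of the switching. The phase-dependent term accounts for switching that has been charged but not yet performed, or the reverse. An unused service phase at $Q_2$ leaves one share unpaid, so $W$ jumps up. An unused phase at $Q_1$ costs nothing. This is why the probabilities with which visits to $Q_1$ end early, the hard part of the vacation model, never enter the proof. The absorption of $\Var[S]$ into the service-time variance, observed in \cite{bw15}, appears in \eqref{eq:absorb}.

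\subsection{Other approaches to the critical value}

The scaling $\lambda_2=\lambda_2^\crit-\delta\omega$ of \cite{bw15}, with $\omega>0$, amounts to replacing $\delta$ by $\omega b\delta$. Theorem~\ref{thm:main} then holds with $\omega b\eta$ in place of $\eta$.

One may also let both arrival rates vary. Suppose that $\lambda_i\to\lambda_i^*>0$ with $\lambda_1^*/k_1<\lambda_2^*/k_2$, and that $\delta=1-\rho_1-\lambda_2b\downarrow0$. The functions $W$ and $V$ do not involve the arrival rates, and $\gamma$ and $\lambda_1$ stay away from zero, so the lemmas remain valid. If $G_0$, $v$ and $\eta$ are defined with the limiting rates, the terms $\O(\delta)$ in \eqref{eq:first} and \eqref{eq:second} become $o(1)$, uniformly in the state. The three theorems follow as before.

\section{Extension to more than two queues}

It is remarked in \cite[Section~5.2]{bw15} that the result carries over to larger systems. With the present method only the choice of $\Phi$ needs a new argument.

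Consider the model of Section~\ref{sec:model} with $M\ge2$ queues visited in cyclic order, and let $S=S_1+\dots+S_M$. Define $b$, $\Var[B_M']$ and $\E[B_M'^2]$ as in Section~\ref{sec:analysis}, with the index $M$ in place of $2$. Put $\bar\rho=\sum_{i<M}\rho_i$ and $\lambda_M^\crit=(1-\bar\rho)/b$. The vacation model is now the polling system formed by $Q_1,\dots,Q_{M-1}$, in which the server never waits and the $k_M$ phases of $Q_M$ are never skipped.

\begin{theorem}\label{thm:many}
Assume that $\lambda_j/k_j<\lambda_M^\crit/k_M$ for all $j<M$, and let $\lambda_M=(1-\bar\rho-\delta)/b$ with the other parameters fixed. As $\delta\downarrow0$, the vector $(N_1,\dots,N_{M-1})$ and the variable $\delta N_M$ converge jointly in distribution to independent limits. The first is the stationary queue-length vector of the vacation model, and the second is exponential with parameter
\[
\eta=\frac{2b}{2\sum_{i<M}\lambda_i/\mu_i^2+\lambda_M^\crit\,\E[B_M'^2]}.
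\]
\end{theorem}

\begin{proof}
The computation of the jumps of \eqref{eq:F} holds for any number of queues, provided that $\sum_ik_i\alpha_i=\sum_h1/r_h$. Let $W$ have weights $\alpha_i=1/\mu_i$ for $i<M$ and $\alpha_M=b$. As before, only skips at $Q_M$ affect $W$, and they increase it.

For $j<M$, let $V_j$ have the weights of $W$, except that $\alpha_M=0$ and $\alpha_j=1/\mu_j+k_Mb/k_j$. Only skips at $Q_j$ can increase $V_j$, so for $n_j\ge2$,
\[
GV_j\le\bar\rho+\frac{\lambda_jk_Mb}{k_j}-1=-k_Mb\Big(\frac{\lambda_M^\crit}{k_M}-\frac{\lambda_j}{k_j}\Big)<0 .
\]
Put $\Phi=\sum_{j<M}e^{\varepsilon V_j}$ and $\bar n=\sum_{j<M}n_j$. For suitable $\varepsilon,c>0$, each term with $n_j\ge2$ satisfies $Ge^{\varepsilon V_j}\le-3c\,e^{\varepsilon V_j}$. If $n_j\le1$ and $Q_l$ is the longest of the first $M-1$ queues, then
\[
V_l-V_j=k_Mb\,(n_l/k_l-n_j/k_j)+\O(1)\to\infty\qquad\text{as }\bar n\to\infty,
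\]
so that $e^{\varepsilon V_j}$ and $Ge^{\varepsilon V_j}$ are both $o(\Phi)$. Since $\Phi$ is bounded where $\bar n$ is bounded, \eqref{eq:Phi} follows.

The rest of Section~\ref{sec:analysis} now applies with $Y=(N_1,\dots,N_{M-1},H)$, and with $\bar n$ and $n_M$ in place of $n_1$ and $n_2$ in the estimates. In the vacation model the server spends a fraction $\rho_i$ of the time serving $Q_i$, $i<M$, and each remaining phase is completed at rate $\lambda_M^\crit/k_M$. Hence $\lambda_1/\mu_1^2$ is replaced by $\sum_{i<M}\lambda_i/\mu_i^2$, both in $v$ and in \eqref{eq:absorb}.
\end{proof}

\section{Conclusion}

The HT limit of Boon and Winands follows from the drift of the two explicit functions $W$ and $V$, without any knowledge of the stationary probabilities or their generating functions. The argument uses exponential distributions throughout, and it needs the strict inequality in \eqref{eq:ht} to make $\gamma$ positive. It therefore does not address the conjecture of \cite{bw15} on general distributions, or the regime in which two queues become critical together.

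\begin{thebibliography}{99}

\bibitem{survey}
M.A.A. Boon, R.D. van der Mei and E.M.M. Winands.
Applications of polling systems.
\emph{Surveys in Operations Research and Management Science}, 16:67--82, 2011.

\bibitem{bw14}
M.A.A. Boon and E.M.M. Winands.
Heavy-traffic analysis of $k$-limited polling systems.
\emph{Probability in the Engineering and Informational Sciences}, 28:451--471, 2014. arXiv:1408.0149.

\bibitem{bw15}
M.A.A. Boon and E.M.M. Winands.
Critically loaded $k$-limited polling systems.
In \emph{Proceedings of VALUETOOLS 2015}, pages 95--102. arXiv:1505.04996.

\bibitem{bdm}
A. Braverman, J.G. Dai and M. Miyazawa.
Heavy traffic approximation for the stationary distribution of a generalized Jackson network: the BAR approach.
\emph{Stochastic Systems}, 7:143--196, 2017.

\bibitem{cgi}
C. Curtis, I. Grosof and S. Iravani.
Tandem queues with hybrid abandonment in heavy traffic.
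arXiv:2610.12716, 2026.

\bibitem{es}
A. Eryilmaz and R. Srikant.
Asymptotically tight steady-state queue length bounds implied by drift conditions.
\emph{Queueing Systems}, 72:311--359, 2012.

\bibitem{falin}
G. Falin and A. Falin.
Heavy traffic analysis of M/G/1 type queueing systems with Markov-modulated arrivals.
\emph{Top}, 7:279--291, 1999.

\bibitem{feller}
W. Feller.
\emph{An Introduction to Probability Theory and Its Applications}, Volume II, second edition.
Wiley, 1971.

\bibitem{hg}
D. Hurtado-Lange and I. Grosof.
Markov modulated JSQ in heavy traffic via the Poisson equation.
arXiv:2603.00387, 2026.

\bibitem{hm}
D. Hurtado-Lange and S.T. Maguluri.
Transform methods for heavy-traffic analysis.
\emph{Stochastic Systems}, 10:275--309, 2020.

\bibitem{lee}
D.-S. Lee.
A two-queue model with exhaustive and limited service disciplines.
\emph{Stochastic Models}, 12:285--305, 1996.

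\bibitem{mt}
S.P. Meyn and R.L. Tweedie.
Stability of Markovian processes III: Foster--Lyapunov criteria for continuous-time processes.
\emph{Advances in Applied Probability}, 25:518--548, 1993.

\bibitem{resing}
J.A.C. Resing.
Polling systems and multitype branching processes.
\emph{Queueing Systems}, 13:409--426, 1993.

\bibitem{tv}
H. Thorsdottir and I.M. Verloop.
Markov-modulated M/G/1 type queue in heavy traffic and its application to time-sharing disciplines.
arXiv:1509.01944, 2015.

\end{thebibliography}

\end{document}
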